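\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Gauss and Monte Carlo at once: The sharp error constant for randomized quadrature of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauss quadrature with $N$ nodes is exact up to degree $2N-1$. Monte Carlo integration with a least-squares polynomial fit reaches only degrees $k<N$, but it can beat the best $L_2$ approximation error $e_k(f)$ by a factor of order $\sqrt N$. We study how far the two gains can be combined. For the uniform measure on an interval, consider the best constant $C$ such that a randomized algorithm with $N$ samples has mean squared error at most $Ce_k(f)^2$ for all $f$. We prove that $C=(1+o(1))/(2N-k)$ as $2N-k\to\infty$, provided that $k\ge \frac{2\pi}{\pi+1}N\approx1.52N$. The lower bound covers adaptive and nonlinear algorithms, and the upper bound is attained by a random rule with positive weights. On the cube of fixed dimension $d$, with polynomials of large maximum degree and signed weights, we obtain the Monte Carlo rate from $(1+\eps)2^{-d}$ samples per basis function. The factor $2^{-d}$ cannot be lowered.
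\end{abstract}

\section{Introduction}
We consider the computation of
\[
I(f):=\frac12\int_{-1}^1f(x)\,dx
\]
from $N$ values of a square-integrable function $f$. Write $\|f\|^2=I(|f|^2)$ and $e_k(f)=\min_{\deg p\le k}\|f-p\|$.

Plain Monte Carlo (MC) has mean squared error $e_0(f)^2/N$. Nakatsukasa~\cite{nak} reads MC as the exact integration of a constant fit, and studies the method MCLS in which the fit is a polynomial of degree $k$. For fixed $k$ its asymptotic variance is $e_k(f)^2/N$, and he proposes to let $k$ grow almost in proportion to $N$. He also points out what is given up~\cite[\S5.3.1]{nak}. A fit needs at least as many samples as coefficients, whereas Gauss quadrature is exact on a space of dimension $2N$. The loss is visible in~\cite[\S6.2]{nak}, where a deterministic rule beats its MC-corrected version on an analytic integrand.

Must one choose between the doubled degree and the factor $1/N$? To make the question precise, let $C(N,k)$ be the infimum of the constants $C$ for which some algorithm $\hat I$ of cost $N$ satisfies
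\begin{equation}\label{eq:goal}
\E|\hat I(f)-I(f)|^2\le C\,e_k(f)^2\qquad\text{for all } f\in L_2 .
\end{equation}
An algorithm may be randomized, choose each sample point from the earlier values, decide when to stop, and process the data in any measurable way. Cost $N$ means that for every $f$ the expected number of samples is at most $N$. Note that \eqref{eq:goal} forces exactness for degree $k$.

Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is
\begin{equation}\label{eq:main}
C(N,k)=\frac{1+o(1)}{2N-k}\qquad\text{as }2N-k\to\infty,\quad\text{uniformly for } k\ge\frac{2\pi}{\pi+1}N .
\end{equation}
Thus, in this range, a rule has $2N$ parameters, exactness uses about $k$ of them, and each remaining parameter is worth one Monte Carlo sample of the residual. For example, the degree $k=1.9N$ is compatible with mean squared error $(10+o(1))e_k(f)^2/N$, and no algorithm improves the constant $10$. For all degrees below the range of \eqref{eq:main} we show that $1\le N\,C(N,k)\le\frac{\pi+1}2+o(1)$. To our knowledge, no bound $C(N,k)=O(1/N)$ was previously available for $k\ge N$. Table~\ref{tab} gives a comparison.

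\begin{table}[htbp]
\centering
\caption{Degrees and constants in \eqref{eq:goal} with $N$ samples.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & Degree $k$ & Constant $C$\\\hline
MC & $0$ & $1/N$\\
Fit as in~\cite{dc}, then MC & at most $N-2$ & $\min_{k<m<N}\frac{1+(1-\sqrt{k/m})^{-2}}{N-m}$\\
Ermakov--Zolotukhin~\cite{ez} & $N-1$ & $1$\\
Gauss & $2N-1$ & $\infty$\\
This paper & $k\ge1.52N$, $\ 2N-k\to\infty$ & $(1+o(1))/(2N-k)$
\end{tabular}
\end{table}

The two gains can also be combined on $[-1,1]^d$. For fixed $d$ and $\eps$ and large maximum degree $k$, we obtain $C=O(1/N)$ with $N\le(1+\eps)(k/2)^d$ samples (Theorem~\ref{thm:cube}). This is essentially the size of the tensor Gauss rule, and about $2^d$ times fewer samples than a fit requires.

Section~\ref{sec:phase} describes exact rules as trapezoidal rules in a phase variable, which explains \eqref{eq:main} informally. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:ext} treats lower degrees and higher dimensions. Section~\ref{sec:rel} discusses earlier work.

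{\em Notation.} Throughout, $r:=2N-k$, so the range in \eqref{eq:main} is $r\le k/\pi$. We put $x=\cos\theta$, $z=e^{i\theta}$, $dm=d\theta/2\pi$ and $\omega(\theta)=\frac\pi2|\sin\theta|$. For a function $F$ on the circle, $I(F)=\int F\omega\,dm$, $\langle F,G\rangle=I(F\bar G)$ and $\|F\|^2=\langle F,F\rangle$. A \emph{rule} $Q$ is a real linear combination of point evaluations on $[-1,1]$. We apply $Q$ and $e_k$ to $F$ through its even part, which is a function of $x$. A rule with $n$ nodes thus has at most $2n$ nodes on the circle. Bold letters denote vectors and matrices.

\section{Exact quadrature as a trapezoidal rule}\label{sec:phase}
\subsection{Random step sizes}
We begin on the real line, where randomizing the step of the trapezoidal rule spreads the aliasing error over many frequencies. For a bounded function $q$ that vanishes outside $(k,2k)$, put
\[
D[q]=\int\frac{2\pi}{\xi}q(\xi)\,d\xi,\qquad R[q](t)=\frac{2\pi}{|t|}\sum_{j\ge1}q\Big(\frac{2\pi j}{|t|}\Big).
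\]
\begin{lemma}\label{lem:trap}
If such a $q$ is a probability density and $G\in L_2(\mathbb R)$ is real with compact support, then
\[
V[q](G):=D[q]\int G^2+\iint\big(R[q](\theta-\theta')-1\big)G(\theta)G(\theta')\,d\theta\, d\theta'\le2\pi\|q\|_\infty\int G^2 .
\]
\end{lemma}
\begin{proof}
Draw $\xi$ from $q$, let $h=2\pi/\xi$, and let $t_0$ be uniform on $[0,h]$. Expanding the square shows that $V[q](G)$ is the variance of $h\sum_{j}G(t_0+jh)$. As a function of $t_0$, this sum has Fourier coefficients $\hat G(l\xi)$, where $\hat G(y)=\int G(\theta)e^{-iy\theta}d\theta$. Hence
\[
V[q](G)=\int q(\xi)\sum_{l\ne0}|\hat G(l\xi)|^2d\xi=\int|\hat G(y)|^2\sum_{l\ge1}\frac1l\,q\Big(\frac{|y|}l\Big)dy .
\]
Only integers $l\in(|y|/2k,|y|/k)$ contribute. If $l_0$ is the least of them, all are below $2l_0$, so their reciprocals sum to at most $1$. Now apply Plancherel's theorem.
\end{proof}

\subsection{Rules from Blaschke products}
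Let $\varphi_k(z)$ be the orthonormal polynomials for $\omega\,dm$. They have real coefficients. Put $\varphi_k^*(z)=z^k\varphi_k(1/z)$ and $W_k=|\varphi_k|^{-2}$. We use two classical facts~\cite[\S1.7]{simon}: the zeros of $\varphi_k$ lie in the open unit disc, and
\begin{equation}\label{eq:BS}
\int FW_k\,dm=I(F)\quad\text{for trigonometric polynomials $F$ of degree at most $k$.}
\end{equation}
Let $\alpha(\theta)$ be the continuous argument of the Blaschke product $z\varphi_k/\varphi_k^*$ with $\alpha(0)=0$. The following estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:op}
Uniformly in $k$ and $\theta$, $W_k=\omega+O(\frac1{k+1})$ and $W_k\asymp\omega+\frac1{k+1}$. For even $k$, moreover, $\alpha'\asymp k+1$ and $|\alpha'-k-2|\le1/|\sin\theta|$.
\end{lemma}

\begin{lemma}\label{lem:rule}
Let $k$ be even, and let $B$ be a finite Blaschke product of odd degree with real coefficients and $B(1)=1$. Let $\psi=\alpha+\arg B$, continuous with $\psi(0)=0$, and $n=(k+1+\deg B)/2$. Define $\theta_1,\dots,\theta_n\in(0,\pi)$ by $\psi(\theta_j)=(2j-1)\pi$. Then the rule
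\begin{equation}\label{eq:rule}
Qf=\sum_{j=1}^n\frac{2W_k(\theta_j)}{\psi'(\theta_j)}f(\cos\theta_j)
\end{equation}
has positive weights and is exact for degree $k$.
\end{lemma}
\begin{proof}
The phase $\psi$ is odd, with $\psi'>0$ and $\psi(\pi)=2\pi n$. For $l\ge1$ the function
\[
W_ke^{il\psi}=z^{k+1}(\varphi_k^*)^{-2}(z\varphi_k/\varphi_k^*)^{l-1}B^l
\]
is analytic in the closed disc and divisible by $z^{k+1}$. For $F$ as in \eqref{eq:BS} we therefore have $\int FW_ke^{il\psi}dm=0$, and by conjugation the same holds for $l\le-1$. So
\[
\int FW_k\sum_{l\in\mathbb Z}t^{|l|}e^{il(\psi-\pi)}\,dm=I(F),\qquad0<t<1 .
\]
The sum is a Poisson kernel. As $t\to1$, the left side tends to the sum of $FW_k/\psi'$ over the points $\pm\theta_j$.
\end{proof}

\subsection{Where the constant comes from}
Here is an informal derivation of \eqref{eq:main}. Near a point $\theta$, the rule \eqref{eq:rule} resembles a trapezoidal rule of frequency $\psi'(\theta)$ applied to $f\omega/\pi$. This frequency is at least about $k$, and its average over $\theta$ is $2N$, so there is an excess of mean $r$ to distribute. If the excess at $\theta$ is uniform on $[0,y(\theta)]$, Lemma~\ref{lem:trap} suggests a local error constant $2\omega/y$. The choice $y=2r\omega$ makes this equal to $1/r$ everywhere. The frequencies stay below $2k$ as long as $\pi r\le k$.

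\section{A lower bound for all algorithms}\label{sec:lower}
We first show that nothing does better than this calculation predicts.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $r_0$ such that $C(N,k)\ge(1-\eps)/r$ whenever $r_0\le r\le k/\pi$.
\end{theorem}

\subsection{Reduction to linear rules}
\begin{lemma}\label{lem:gauss}
Suppose that an algorithm of cost $N$ satisfies \eqref{eq:goal}, and let $g_1,\dots,g_M$ be square-integrable, possibly complex. There is a random rule $Q$ with $n$ nodes such that $\E n\le N$ and
\[
\E\sum_i|Qg_i-I(g_i)|^2\le C\sum_ie_k(g_i)^2 .
\]
\end{lemma}
\begin{proof}
Separating real and imaginary parts, we may take the $g_i$ real. Put $\mathbf g=(g_1,\dots,g_M)^T$ and run the algorithm on $f=\mathbf c^T\mathbf g$, where $\mathbf c$ is a standard Gaussian vector. Then $\E e_k(f)^2=\sum_ie_k(g_i)^2$.

Let $\mathcal S$ be the span of $\mathbf g(x_1),\dots,\mathbf g(x_n)$, where the $x_j$ are the sampled points. Given the random seed and the observations, the component of $\mathbf c$ in $\mathcal S^\perp$ is still standard Gaussian. This follows by induction on the number of samples, since each decision depends only on the seed and the earlier observations. The conditional mean squared error is therefore at least
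\[
\operatorname{dist}(I(\mathbf g),\mathcal S)^2=\min_{a_1,\dots,a_n}\Big\|\sum_ja_j\mathbf g(x_j)-I(\mathbf g)\Big\|_2^2 .
\]
Take the minimizer of least norm as the weights of $Q$.
\end{proof}

\subsection{A rank inequality}
Let $\mathcal P=\operatorname{span}\{1,z,\dots,z^k\}$. An exact rule reproduces the inner product on $\mathcal P$, and also on $z^{k+1}\mathcal P$. If it has few nodes, the two spaces must then overlap heavily on those nodes, although they are nearly orthogonal in $L_2$. The next result measures the error that this forces.

\begin{proposition}\label{prop:rank}
Suppose that an algorithm of cost $N$ satisfies \eqref{eq:goal}. Let $v_0,\dots,v_k$ be an orthonormal basis of $\mathcal P$, and let finitely many $u_i\in z^{k+1}\mathcal P$ satisfy $\sum_i|\langle F,u_i\rangle|^2\le\|F\|^2$ for all $F$. Put $S_1=\sum_{i,j}|I(u_i\bar v_j)|^2$ and $S_2=\sum_{i,j}e_k(u_i\bar v_j)^2$. Then
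\begin{equation}\label{eq:rank}
\sum_i\|u_i\|^2\le r-1+\big(\sqrt{S_1}+\sqrt{CS_2}\big)^2 .
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:gauss} to the functions $u_i\bar v_j$ together with $\lambda v_i\bar v_j$, where $\lambda>0$. The latter have $e_k=0$. Define $\mathbf A_{ij}=Q(v_j\bar v_i)$ and $\mathbf X_{ij}=Q(z^{k+1}v_j\bar v_i)$. Let the columns of $\mathbf U$ be the coordinates of the $u_i$ in the orthonormal basis $z^{k+1}v_j$. Then $\mathbf U\mathbf U^*\preceq\mathbf I$, and the entries of $\mathbf X\mathbf U$ are the numbers $Q(u_i\bar v_j)$. Hence
\[
\E\|\mathbf A-\mathbf I\|_F^2\le CS_2/\lambda^2,\qquad \E\|\mathbf X\mathbf U\|_F^2\le\big(\sqrt{S_1}+\sqrt{CS_2}\big)^2 .
\]
The matrix $\left[\begin{smallmatrix}\mathbf A&\mathbf X\\ \mathbf X^*&\mathbf A\end{smallmatrix}\right]$ is a sum of at most $2n$ Hermitian matrices of rank one, one for each node on the circle. Fix $0<\eta<1$. On the event $\|\mathbf A-\mathbf I\|_2\le\eta$, the Schur complement $\mathbf S=\mathbf A-\mathbf X^*\mathbf A^{-1}\mathbf X$ has rank at most $2n-k-1$, and $\mathbf S\preceq(1+\eta)\mathbf I$. Therefore
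\[
(1-\eta)\|\mathbf U\|_F^2-\frac{\|\mathbf X\mathbf U\|_F^2}{1-\eta}\le\operatorname{tr}(\mathbf U^*\mathbf S\mathbf U)\le(1+\eta)(2n-k-1).
\]
Integrate over this event, whose probability tends to $1$ as $\lambda\to\infty$. Letting $\lambda\to\infty$ and then $\eta\to0$ gives \eqref{eq:rank}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take a sequence of pairs $(N,k)$ with $r\to\infty$ and $\pi r\le k$, and algorithms satisfying \eqref{eq:goal} with $C\le c/r$. We must show that $c\ge1$.

Fix $\eps\in(0,1)$. Choose finitely many disjoint closed arcs $J_b$ of the circle, avoiding $\theta=0$ and $\theta=\pi$, such that $\omega_b=\min_{J_b}\omega$ satisfies $1-\eps\le\sum_b\omega_bm(J_b)\le1$. There are trigonometric polynomials $h_b$ with
\begin{gather*}
\omega\sum_b|h_b|^2\le1,\qquad\|h_b\|^2\ge(1-\eps)m(J_b),\\
\kappa_b:=\frac14\int\big(|h_b(\theta)|+|h_b(-\theta)|\big)^2dm\le\frac{m(J_b)}{2\omega_b}.
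\end{gather*}
Indeed, all three inequalities are strict for $(1-\eps/4)\omega^{-1/2}$ times a suitable continuous cutoff supported in $J_b$, and they survive uniform approximation. Let $L$ bound the degrees of the $h_b$. It depends only on $\eps$. We apply Proposition~\ref{prop:rank} with
\[
u_{b,l}=z^{k+l}h_b\quad(L<l\le2r\omega_b-L),\qquad v_j=z^j\varphi_{k-j}^*\quad(0\le j\le k).
\]
The $v_j$ are orthonormal, because $v_j\in\operatorname{span}\{z^j,\dots,z^k\}$ is a unit vector orthogonal to $z^{j+1},\dots,z^k$. The $u_{b,l}$ lie in $z^{k+1}\mathcal P$, because $2r\omega_b\le\pi r\le k$. Bessel's inequality in $L_2(m)$ gives
\[
\sum_{b,l}|\langle F,u_{b,l}\rangle|^2\le\sum_b\int|F|^2|h_b|^2\omega^2dm\le\|F\|^2 .
\]
So \eqref{eq:rank} holds, and its left side is at least $2(1-\eps)^2r-O(1)$.

To bound $S_1$, let $s_l$ be the Fourier partial sum of degree $l-L-2$ of $\operatorname{sgn}(\sin\theta)$. For $v\in\mathcal P$ the product $u_{b,l}\bar v\,s_l\sin\theta$ contains only positive frequencies, so its integral against $m$ vanishes. Hence
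\[
|I(u_{b,l}\bar v)|\le\|h_b\|_\infty\,\|v\|\,\|\operatorname{sgn}(\sin\theta)-s_l\| .
\]
Thus $\sum_j|I(u_{b,l}\bar v_j)|^2\to0$ as $l\to\infty$, uniformly in $k$, and $S_1=o(r)$.

To bound $S_2$, note that the frequencies of $u_{b,l}\bar v_j$ lie in $[l-L,\,k+l+L-j]$. So $e_k(u_{b,l}\bar v_j)=0$ unless $j<l+L$, which leaves at most $\frac12(2r\omega_b)^2+O(r)$ pairs $(l,j)$ for each $b$. For these pairs we bound $e_k$ by the norm of the even part:
\[
e_k(u_{b,l}\bar v_j)^2\le\frac14\int\big(|h_b(\theta)|+|h_b(-\theta)|\big)^2\frac{\omega}{W_{k-j}}\,dm .
\]
By Lemma~\ref{lem:op} the right side is bounded, and it tends to $\kappa_b$ as $k-j\to\infty$. Only $O(r^{3/2})$ pairs have $k-j\le\sqrt r$. Consequently
\[
S_2\le\sum_b2r^2\omega_b^2\kappa_b+o(r^2)\le r^2+o(r^2).
\]
Dividing \eqref{eq:rank} by $r$ and passing to the limit gives $2(1-\eps)^2\le1+c$. Since $\eps$ was arbitrary, $c\ge1$. \hfill$\square$

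\section{A rule that attains the bound}\label{sec:upper}
\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is $r_0$ with the following property. If $r_0\le r\le k/\pi$, there is a random rule $Q$ such that
\[
\E|Qf-I(f)|^2\le\frac{1+\eps}{r}\,e_k(f)^2\qquad\text{for all }f\in L_2 .
\]
Every realization of $Q$ has at most $N$ nodes, has positive weights, and is exact for degree $k$.
\end{theorem}

The proof occupies this section. We may assume that $k$ is even, since otherwise we can use $k+1$. Fix $\eps\in(0,1/5)$ and put
\[
r_1=(1-4\eps)r,\qquad\delta=r^{-2/3},\qquad J=[\delta,\pi-\delta].
\]
Asymptotic notation refers to $r\to\infty$ and is uniform in $k\ge\pi r$. Constants may depend on $\eps$. We construct a random rule of the form \eqref{eq:rule} with
\begin{equation}\label{eq:suff}
\E|Qg-I(g)|^2\le(1+o(1))\|g\|^2/r_1
\end{equation}
for all real $g\in L_2$. Taking for $g$ the best approximation residual of $f$ then proves the theorem. We regard $g$ as a function of $\theta\in(0,\pi)$.

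\subsection{Construction}
We take $B=B_1B_2$. The first factor sets the local frequency, and the second adds a random shift and smooths the distribution.

{\em The factor $B_1$.} Let $\Lambda$ be the $2$-periodic function equal to $|x|$ on $[-1,1]$. Draw $\sigma$ uniformly from $[0,2]$ and put
\[
t_\sigma(\theta)=\pi|\sin\theta|\,\Lambda(\cos\theta+\sigma).
\]
For each $\theta$, $t_\sigma(\theta)$ is uniform on $[0,\pi|\sin\theta|]$. For each $\sigma$ we have $\int t_\sigma dm=1$, which keeps the number of nodes under control.

Let $M=\lfloor r_1/2\rfloor$. Cut $[0,\pi]$ into $M$ intervals of equal $t_\sigma dm$-mass, with midpoints $\eta_j$. Let $B_1$ be the Blaschke product with zeros $(1-r^{-1/2})e^{\pm i\eta_j}$ and $B_1(1)=1$. Then $(\arg B_1)'$ is a sum of $2M$ translates of the Poisson kernel $P$ of radius $1-r^{-1/2}$. It differs from $2M\,(P*t_\sigma)$ by at most the total variation of $P$, which is $O(\sqrt r)$. The $t_\sigma$ are uniformly Lipschitz, so $(\arg B_1)'=r_1t_\sigma+o(r)$ uniformly. By Lemma~\ref{lem:op}, the phase $\psi_\sigma=\alpha+\arg B_1$ satisfies
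\begin{equation}\label{eq:freq}
\psi_\sigma'=k+r_1t_\sigma+o(r)\quad\text{on }J,\text{ uniformly in }\sigma .
\end{equation}

{\em The random parameters of $B_2$.} Fix a smooth $\varpi\ge0$ supported in $[-2,2]$ with $\sum_{j\in\mathbb Z}\varpi(t+2j)=1$. Draw $\tau$ and $s$ independently of each other and of $\sigma$:
\begin{itemize}
\item $\tau$ has density $\varpi(\tau/\pi)/2\pi$, so that it is uniform modulo $2\pi$;
\item $s/(\eps r)$ has a fixed smooth density supported in $[2,3]$. The density $p$ of $s$ then satisfies $p^{(l)}=O_l(r^{-1-l})$.
\end{itemize}
Given $s$, choose an odd integer $S$ with probability $\varpi(s-S)$, and put $u=s-S\in[-2,2]$.

{\em The factor $B_2$.} Choose smooth, odd, $2\pi$-periodic functions $\chi$ and $\zeta$ with $\chi=1$ and $\zeta=\theta$ on $J$, and with $\chi\gtrsim\min(1,\sin\theta/\delta)$ on $[0,\pi]$. Using cutoffs at scale $\delta$, we arrange that their $l$th derivatives have $L_1$ norm $O_l(\delta^{1-l})$ for $l\ge1$. Write
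\[
\tau\chi+u\zeta=\sum_{j\ge1}c_j\sin j\theta,\qquad H(z)=\sum_{j\ge1}c_jz^j .
\]
For $(\tau,u)\in[-8,8]^2$ we have $c_j=O_l(j^{-1}(1+j\delta)^{-l})$. Hence $H=O(\log r)$, and $\partial_\theta^lH=O_l(\delta^{-l})$ for $l\ge1$. Since $H$ is linear in $(\tau,u)$, the functions $e^{\pm H/2}$ and their first two derivatives in $(\tau,u)$ have $l$th $\theta$-derivative $O_l(r^{a}\delta^{-l})$, with $a$ independent of $l$.

Let $T$ be the Taylor polynomial of degree $\lfloor\eps r\rfloor$ of $e^{-H(z)/2}$. Because $r\delta=r^{1/3}$, taking $l$ large shows that $Te^{H/2}=1+O(r^{-3})$ in the $C^2$ norm in $(\theta,\tau,u)$. By the maximum principle, $T$ has no zeros in the closed disc. As $S\ge\deg T$, the function
\[
B_2(z)=z^S\,T(1/z)/T(z)
\]
is a Blaschke product of degree $S$ with real coefficients and $B_2(1)=1$.

The degree $2M+S$ of $B$ is odd, and for large $r$ it is at most $r-1$. So Lemma~\ref{lem:rule} gives a positive exact rule $Q$ with at most $N$ nodes. Its phase is
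\begin{equation}\label{eq:psi}
\psi=\psi_\sigma+S\theta+\tau\chi+u\zeta+\rho,\qquad\rho:=-2\arg(Te^{H/2}).
\end{equation}
The remainder $\rho$ depends only on $(\theta,\tau,u)$, is $O(r^{-3})$ in $C^2$, and vanishes at $\theta=0,\pi$. Since $0\le(\arg B)'\lesssim r$, we have $\psi'\asymp k$ everywhere.

\subsection{Error near the endpoints}
As $\psi'\asymp k$, there are $O(k\delta)$ nodes in $(0,\delta)$, and they satisfy $\theta_j\gtrsim1/k$. By Lemma~\ref{lem:op} their weights are $O(\theta_j/k)$.

Fix $\sigma,S,u$. By \eqref{eq:psi}, $\min(1,\sin\theta/\delta)\lesssim\partial_\tau\psi\lesssim1$. So each node is a strictly monotone function of $\tau$ and has a density, which on $(0,\delta)$ is $O(\psi'/\partial_\tau\psi)=O(k\delta/\theta)$. A given $\theta$ is reached by only $O(1)$ of the nodes, because $\psi(\theta)$ changes by $O(1)$ as $\tau$ varies. The Cauchy--Schwarz inequality now gives
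\[
\E|Q(g1_{(0,\delta)})|^2\lesssim k\delta\int_0^\delta\frac{\theta^2}{k^2}\,g(\theta)^2\,\frac{k\delta}{\theta}\,d\theta\lesssim\delta^2\|g\|^2 .
\]
The same argument applies at $\pi$, since $\psi(\pi)\in2\pi\mathbb Z$ does not depend on $\tau$. Also $|I(g1_{J^c})|\lesssim\delta\|g\|$. As $\delta^2=r^{-4/3}$, we obtain
\begin{equation}\label{eq:ends}
\E|Q(g1_{J^c})-I(g1_{J^c})|^2=o(1/r)\|g\|^2 .
\end{equation}

\subsection{Error in the interior}
Put $G=gW_k1_J/\pi$ and $Z=Q(g1_J)=\sum_j2\pi G(\theta_j)/\psi'(\theta_j)$. By Lemma~\ref{lem:op},
\begin{equation}\label{eq:G}
\Big|\int G\,d\theta-I(g1_J)\Big|\lesssim\frac{\sqrt{\log r}}{k}\|g\|,\qquad\int_J\frac{2G^2}{\sin\theta}\,d\theta\le(1+o(1))\|g\|^2 .
\end{equation}
It remains to bound $\E(Z-\int G)^2$. We do this in three steps.

{\em Step 1: the law of the phase at two points.} Fix $\theta,\theta'\in J$. Square brackets denote divided differences, read as derivatives if $\theta=\theta'$. We absorb $\rho$ into the parameters by setting
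\[
\tilde\tau=\tau+\rho(\theta)-\theta\rho[\theta,\theta'],\qquad\tilde u=u+\rho[\theta,\theta'],\qquad\tilde s=S+\tilde u .
\]
Then $\psi(\theta)=\psi_\sigma(\theta)+\tilde\tau+\tilde s\theta$ and $\psi[\theta,\theta']=\psi_\sigma[\theta,\theta']+\tilde s$.

On the event that $S$ takes a given value, $(\tau,u)$ has the sub-probability density $\varpi(\tau/\pi)\varpi(u)p(S+u)/2\pi$, whose $C^1$ norm is $O(1/r)$. The map $(\tau,u)\mapsto(\tilde\tau,\tilde u)$ is within $O(r^{-3})$ of the identity in $C^1$. Changing variables and summing over $S$, we find that $(\tilde\tau,\tilde s)$ has density $\varpi(\tilde\tau/\pi)p(\tilde s)/2\pi+O(r^{-4})$, with $|\tilde\tau|\le7$. This pair is independent of $\sigma$. Hence $(\psi(\theta)\bmod2\pi,\ \psi[\theta,\theta'])$ has a density, jointly continuous in its arguments and in $\theta,\theta'$. Its value at $(\pi,\xi)$ is $\tilde q_{\theta,\theta'}(\xi)/2\pi$, where
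\begin{equation}\label{eq:q}
\tilde q_{\theta,\theta'}=q_{\theta,\theta'}+O(r^{-4}),\qquad q_{\theta,\theta'}(\xi):=\E_\sigma\,p(\xi-\psi_\sigma[\theta,\theta']).
\end{equation}
By \eqref{eq:freq}, both functions vanish outside $K:=(k,k+\pi r)\subset(k,2k)$ for large $r$.

{\em Step 2: moments.} Rice's formula gives
\begin{align*}
\E Z&=\int G(\theta)\int\tilde q_{\theta,\theta}(\xi)\,d\xi\,d\theta,\\
\E Z^2&=\int D[\tilde q_{\theta,\theta}]\,G^2+\iint R[\tilde q_{\theta,\theta'}](\theta-\theta')\,G(\theta)G(\theta')\,d\theta\,d\theta' .
\end{align*}
To verify this for continuous $G$, write $Z$ as the bounded limit, as $h\to0$, of $\frac\pi h\int G\,d\theta$ over the set where $\psi$ is within $h$ of $\pi+2\pi\mathbb Z$. Treat the diagonal and off-diagonal parts of $Z^2$ likewise, and use the continuity of the density. The $j$th term of $R$ comes from pairs of nodes with $|\psi(\theta)-\psi(\theta')|=2\pi j$. This identifies the moment measures, so the formulas hold for all $G\in L_2(J)$.

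We need two estimates for $R$. First, put $R_0=R[1_K]$. The substitution $\xi=2\pi j/t$ gives, for every $b>0$,
\begin{equation}\label{eq:R0}
\int_{-b}^{b}R_0(t)\,dt=2\int_K\frac{2\pi}\xi\Big\lfloor\frac{b\xi}{2\pi}\Big\rfloor d\xi\le2\pi rb .
\end{equation}
Second, $R[q](t)$ is a trapezoidal sum for $\int q$ with step $2\pi/|t|$. If $q$ is a mixture of translates of $p$, then $\|q''\|_1=O(r^{-2})$, and so
\begin{equation}\label{eq:decay}
|R[q](t)-1|\lesssim(rt)^{-2}.
\end{equation}
By \eqref{eq:q}, \eqref{eq:R0} and Young's convolution inequality, we may replace $\tilde q$ by $q$ to get
\begin{equation}\label{eq:V}
\E\Big(Z-\int G\Big)^2=V(G)+O(r^{-3})\int G^2,
\end{equation}
where
\[
V(G)=\int D[q_{\theta,\theta}]\,G^2+\iint\big(R[q_{\theta,\theta'}](\theta-\theta')-1\big)G(\theta)G(\theta')\,d\theta\,d\theta' .
\]

{\em Step 3: freezing the frequency.} Let $\ell=r^{-1/2}$. For $\eta\in\mathbb R$, put $G_\eta=\ell^{-1/2}G1_{[\eta,\eta+\ell]}$, and let $q_\eta$ be the density of $k+r_1t_\sigma(\eta)+s$. It too vanishes outside $K$. We claim that
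\begin{equation}\label{eq:freeze}
V(G)=\int V[q_\eta](G_\eta)\,d\eta+o(1/r)\int G^2 .
\end{equation}
If $\theta,\theta'\in J\cap[\eta,\eta+\ell]$, then \eqref{eq:freq} and $p'=O(r^{-2})$ give $\|q_{\theta,\theta'}-q_\eta\|_\infty=o(1/r)$. So the terms containing $D$ on the two sides differ by $o(1/k)\int G^2$.

For the double integrals put $t=\theta-\theta'$. The set of $\eta$ whose window contains both points has measure $(\ell-|t|)_+$. Fix $A>0$. For $|t|\le A/r$ the two kernels differ by at most
\[
o(1/r)R_0(t)+\frac{|t|}{\ell}\big(1+O(1/r)R_0(t)\big),
\]
and by \eqref{eq:R0} this has integral $o(1/r)$ over that range. For $|t|>A/r$ both kernels are $O((rt)^{-2})$ by \eqref{eq:decay}, with integral $O(1/(Ar))$. Since $A$ is arbitrary, Young's inequality proves \eqref{eq:freeze}.

Finally, $\|q_\eta\|_\infty\le1/(\pi r_1|\sin\eta|)$ because $t_\sigma(\eta)$ is uniform, and also $\|q_\eta\|_\infty\le\|p\|_\infty=O(1/r)$. Hence $\pi\|q_\eta\|_\infty\sin\theta\le1/r_1+O(\ell/r)$ for $\theta\in J\cap[\eta,\eta+\ell]$. Lemma~\ref{lem:trap} yields
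\[
\int V[q_\eta](G_\eta)\,d\eta\le\frac{1+o(1)}{r_1}\int_J\frac{2G^2}{\sin\theta}\,d\theta .
\]
Combining this with \eqref{eq:ends}, \eqref{eq:G}, \eqref{eq:V} and \eqref{eq:freeze} gives \eqref{eq:suff}. This proves Theorem~\ref{thm:upper}. \hfill$\square$

\section{Lower degrees and higher dimensions}\label{sec:ext}
\subsection{Degrees below $1.52N$}
Lowering the degree beyond the range of \eqref{eq:main} can improve the constant by a factor of at most about $2.07$.

\begin{proposition}
As $N\to\infty$, uniformly for $0\le k\le\frac{2\pi}{\pi+1}N$,
\[
1\le N\,C(N,k)\le\frac{\pi+1}2+o(1).
\]
\end{proposition}
\begin{proof}
The quantity $C(N,k)$ is nondecreasing in $k$. The upper bound therefore follows from Theorem~\ref{thm:upper} at degree $\lceil2\pi N/(\pi+1)\rceil$.

For the lower bound, apply Lemma~\ref{lem:gauss} to a constant $\lambda\ge1$ and the indicators of $M$ equal subintervals, for which $\sum_ie_k(g_i)^2\le1$. A rule with $n\ge1$ nodes and total weight $t$ has summed squared error at least
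\[
\lambda^2(t-1)^2+\frac{t^2}n-\frac{2t}M\ge\frac1{n+\lambda^{-2}}-\frac3M ,
\]
and the final bound also holds for $n=0$. Apply Jensen's inequality and let $M,\lambda\to\infty$.
\end{proof}

\subsection{The cube}
In this subsection $f$ is defined on $[-1,1]^d$ with the uniform probability measure, and $e_k(f)$ is its distance from the polynomials of degree at most $k$ in each variable. A tensor product of our rules does not have the MC rate, because it samples a function of $x_1$ alone at only $N^{1/d}$ distinct points. We repair this by estimating the lower-order parts of its error with a small number of extra samples.

\begin{theorem}\label{thm:cube}
For each $d\ge2$ there is $A_d$ such that, whenever $A_d/k\le\eps\le1$, some random linear rule $\hat I$ with real weights and at most $(1+\eps)(k/2)^d$ nodes satisfies
\[
\E|\hat I(f)-I(f)|^2\le\frac{A_d}{(\eps k)^d}\,e_k(f)^2\qquad\text{for all }f\in L_2([-1,1]^d).
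\]
No algorithm of cost less than $(\lfloor k/2\rfloor+1)^d$ satisfies such a bound with any finite constant.
\end{theorem}
\begin{proof}
Choose $r\equiv k\pmod2$ with $c_d\eps k\le r\le2c_d\eps k$, where $c_d$ is small. If $A_d$ is large, Theorem~\ref{thm:upper} provides independent univariate rules $Q_1,\dots,Q_d$ with at most $(k+r)/2$ nodes and constant $2/r$. Put $\Delta_i=Q_i-I$. For $u\subset\{1,\dots,d\}$, let $\Delta_u$ apply $\Delta_i$ in the variables $i\in u$ and integrate exactly in the others. Then
\[
(Q_1\otimes\dots\otimes Q_d)f=I(f)+\sum_{u\ne\emptyset}\Delta_uf .
\]

We also need an unbiased univariate rule. By~\cite[Theorem~1.1, (2) with $\kappa=0$]{dc}, there is a randomized weighted least-squares fit $\tilde g$ of degree $k$, using $4(k+1)$ samples, with $\E\|g-\tilde g\|^2\le5e_k(g)^2$. Integrate $\tilde g$ exactly and apply MC with $k+1$ fresh points to $g-\tilde g$. This gives an unbiased rule $Q'$ with $5(k+1)$ nodes, almost surely exact for degree $k$, with constant $5/(k+1)\le2/r$. In particular, $\E|(Q_i-Q')g|^2\le4\|g\|^2/r$.

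For each nonempty proper subset $u$, let $Y_u$ be the average of $M_u=rk^{d-|u|-1}$ terms of the form
\[
\Big[\bigotimes_{i\in u}(Q_i-Q_i')\Big]f(\,\cdot\,,\mathbf y).
\]
Each term uses fresh independent copies $Q_i'$ of $Q'$, and a fresh uniform point $\mathbf y$ for the variables outside $u$. Given $Q_1,\dots,Q_d$, the terms are independent with mean $\Delta_uf$. Set $\hat I(f)=(Q_1\otimes\dots\otimes Q_d)f-\sum_uY_u$. Then
\[
\hat I(f)-I(f)=\Delta_{\{1,\dots,d\}}f-\sum_u(Y_u-\Delta_uf),
\]
and the summands are orthogonal random variables. Each vanishes on polynomials of maximum degree $k$, so we may assume that $\|f\|=e_k(f)$.

Mean-square bounds for independent univariate functionals multiply under tensor products, by conditioning and Fubini's theorem. The mean squared error is therefore at most
\[
\Big[(2/r)^d+\sum_u\frac{(4/r)^{|u|}}{M_u}\Big]e_k(f)^2\le\frac{2^d+8^d}{r^d}\,e_k(f)^2 .
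\]
The number of nodes is at most $((k+r)/2)^d+\sum_uM_u(11k)^{|u|}=(k/2)^d(1+O_d(r/k))$. For small $c_d$ this proves the first claim.

For the converse, let $p_i$ be an orthonormal basis of the polynomials of maximum degree $\lfloor k/2\rfloor$. Lemma~\ref{lem:gauss} holds on the cube with the same proof. Applied to the products $p_ip_j$, it gives a random rule for which the matrix $(Q(p_ip_j))$ is almost surely the identity. The rank of this matrix is at most the number of nodes.
\end{proof}

\section{Relations to earlier techniques}\label{sec:rel}
\subsection{Fitting and exact random rules}
Random rules that are exact on a given space go back to Ermakov and Zolotukhin~\cite{ez} and Haber~\cite{haber}. Portier and Segers~\cite{ps} prove a central limit theorem for least-squares MC with a slowly growing basis. Migliorati and Nobile~\cite{mn} obtain the MC rate from a two-stage rule with logarithmic oversampling. The fit of Dolbeault and Chkifa~\cite{dc} allows constant oversampling and gives the second row of Table~\ref{tab}. Positive exact rules on independent nodes were recently constructed in~\cite{bnt,nsu}. These methods apply to general spaces, and draw at least as many points as the dimension of the space. Bardenet and Hardy~\cite{bh} give a determinantal analogue of Gauss quadrature, with a central limit theorem for smooth integrands but without polynomial exactness.

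\subsection{Sources of the ingredients}
Randomizing the frequency of a lattice rule is an idea of Bakhvalov~\cite{bak61}. Lemma~\ref{lem:trap} is a one-dimensional form of the random dilation estimates of Krieg and Novak~\cite{kn} and Ullrich~\cite{ull}; see also~\cite{gks}. Lemma~\ref{lem:rule} is a version of the classical description of positive quadrature formulas by polynomials with zeros in the disc~\cite{peh,jnt}. Section~\ref{sec:upper} adds a distribution on these formulas that imitates a position-dependent random dilation, while keeping exactness and a fixed budget.

Lemma~\ref{lem:gauss} is the standard Gaussian average-case argument~\cite{tww}. The rank of a Gram matrix is the classical tool for counting cubature nodes~\cite{stroud}, and it is how we prove the converse in Theorem~\ref{thm:cube}. Proposition~\ref{prop:rank} turns the rank into a mean-square error bound, in the spirit of Welch's inequality~\cite{welch}.

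\section{Discussion and open questions}
The restriction $k<N$ in MCLS comes from forming the approximant. The error bound $O(e_k(f)/\sqrt N)$ itself remains attainable for $k=(2-\eps)N$, and by Theorem~\ref{thm:lower} and monotonicity in $k$ it is unattainable when $k/N\to2$.

The range of \eqref{eq:main} is the natural one for smooth integrands. If $e_k(f)\le k^{-s}$, then $k^{-2s}/(2N-k)$ is smallest at $k=4sN/(2s+1)$. This degree lies in the range exactly when $s\ge\pi/2$.

Several questions remain. We do not know the sharp constant for $k<\frac{2\pi}{\pi+1}N$, or whether \eqref{eq:main} fails immediately below that threshold. We make no claim that the dependence on $\eps$ and $d$ in Theorem~\ref{thm:cube} is optimal. Our construction is asymptotic: we have not estimated $r_0$ or tested the rules numerically, and they are not claimed to be unbiased. Finally, MCLS reads a confidence interval off its residual. With fewer samples than basis functions there is no residual, and a substitute would be useful.

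\appendix
\section{Orthogonal polynomials for the weight $|\sin\theta|$}\label{app}
We prove Lemma~\ref{lem:op}. Since $\omega$ has period $\pi$, the polynomial $\varphi_{2n}$ is even and $\varphi_{2n+1}=z\varphi_{2n}$. It therefore suffices to treat $k=2n$. The functions $W_k$ and $\alpha'$ are even with period $\pi$, so we may take $0<\theta\le\pi/2$.

Let $y(\theta)=P_n(\cos\theta)$, where $P_n$ is the Legendre polynomial. Szeg\H{o}'s correspondence~\cite[\S11.5]{szego} takes the form
\[
z^{-n}\varphi_{2n}(z)=\sqrt{n+1}\,\Big(y-\frac{iy'}{n+1}\Big).
\]
To check this, note that $y$ and $y'$ are orthogonal to each other and to trigonometric polynomials of degree below $n$. Their squared norms are $1/(2n+1)$ and $n(n+1)/(2n+1)$. Comparing leading terms shows that the right side is a unit vector orthogonal to $z^{-n}$ as well.

Write $y-iy'/(n+1)=Ae^{i\gamma}$ with $A>0$ and $\gamma(0)=0$. Then $\alpha=\theta+2\gamma$ and $W_k=1/((n+1)A^2)$. Legendre's equation $y''+y'\cot\theta+n(n+1)y=0$ becomes
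\[
\gamma'=n-\frac{\sin\gamma\cos(\gamma+\theta)}{\sin\theta},\qquad\frac{A'}A=-\frac{\sin\gamma\sin(\gamma+\theta)}{\sin\theta}.
\]
With $\lambda=k+2$ and $v=\sin\alpha/\sin\theta$, it follows that
\begin{equation}\label{eq:ode}
\alpha'=\lambda-v,\qquad(\log W_k)'=\frac{\cos\theta-\cos\alpha}{\sin\theta},\qquad v'\sin\theta=(\lambda-v)\cos\alpha-v\cos\theta .
\end{equation}
The first equation gives $|\alpha'-\lambda|\le1/\sin\theta$ and $v(0)=\alpha'(0)=\lambda/2$.

If $v=3\lambda/4$ at a point of $(0,\pi/3]$, the third equation gives $v'<0$ there. Hence $v<3\lambda/4$ on that interval. On $[\pi/3,\pi/2]$ we have $v\le2/\sqrt3<3\lambda/4$. In the other direction, $v\ge0$ and $\alpha'\le\lambda$ until $\alpha$ reaches $\pi$, which requires $\theta\ge\pi/\lambda$. For such $\theta$ we have $|v|\le\pi/(2\theta)\le\lambda/2$. Thus $\lambda/4\le\alpha'\le3\lambda/2$.

Next, \eqref{eq:ode} gives
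\[
\Big(\log\frac{W_k}{\omega}\Big)'=-\frac{\cos\alpha}{\sin\theta}=-\frac{v'+O(\theta^{-2})}{\lambda}.
\]
Integrating from $\pi/2$, we get $W_k=c_k\,\omega\exp(O(1/(\lambda\theta)))$ for a constant $c_k>0$. For $\theta\le1/\lambda$ we use instead $(\log W_k)'=O(\lambda)$, which follows from $\alpha=O(\lambda\theta)$. Together these show that $W_k\asymp c_k(\omega+1/\lambda)$ and $W_k=c_k(\omega+O(1/\lambda))$. Finally, $\int W_k\,dm=1$ by \eqref{eq:BS}. This gives first $c_k\asymp1$ and then $c_k=1+O(1/\lambda)$. \hfill$\square$

\end{document}
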